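# Additive indices are polynomially equivalent to arbitrary group summaries for independent predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Flexible sufficient dimension reduction summarizes the predictors by sums of univariate transformations. We characterize, up to polynomial factors, the bounded regressions on independent predictors that can be approximated in this way. Suppose that any one group of predictors can be replaced by a $b$-bit summary, the other predictors being retained, with mean squared loss at most $\epsilon$. The summaries may be arbitrary and unrelated to one another. We prove that the regression function is then approximated, with error $C\epsilon+\eta$, by a periodic Lipschitz function of additive indices. The number of indices and the Lipschitz constant are at most $(b/\eta)^C$, where $C$ is an absolute constant. The bounds do not depend on the number of predictors or on their distributions, and no smoothness is assumed. The converse holds with logarithmic overhead. For categorical predictors, the result gives a sample size nearly linear in their number. We also show that independence cannot be dropped, and that the length of a summary cannot be replaced by the logarithm of a matrix rank.

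**MSC2020 subject classifications:** Primary 62B05; secondary 62G08, 68Q11.

**Keywords and phrases:** Sufficient dimension reduction, additive index, group summary, product test, Hoeffding decomposition.

## 1. Introduction

A regression on many predictors is tractable only if they can be compressed. Sufficient dimension reduction (SDR) [16] replaces $X=(X_1,\dots,X_p)$ by a few linear combinations that retain its information about a response $Y$. Nonlinear SDR [15] allows any sub-$\sigma$-field of $\sigma(X)$, but then imposes no structure on the regression. Flexible SDR (FSDR), due to Wang and Zhu [21], lies between the two:
$$Y\perp\!\!\!\perp X\mid B^T\big(\phi_1(X_1),\dots,\phi_p(X_p)\big)^T. \tag{1}$$
Each reduced predictor in (1) is an *additive index*, that is, a sum of functions of single predictors. General vectors of additive indices are used in [18].

Guo, Hou and Zhu [9] proposed to measure such a reduction by its $\sigma$-field together with its dimension. They observed that the central $\sigma$-field of nonlinear SDR has no evident dimension, and presented FSDR as a compromise that restores one. This leaves open what the compromise costs. Is additivity one convenient choice among many, or is it forced on any regression that is low dimensional in an intrinsic sense?

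It is of no use to ask only that $X$ as a whole have a short summary, since $E(Y\mid X)$ is already one for the mean. Additive indices have a stronger property. Every *group* $X_S$ can be replaced by its partial sums, which are computed without seeing $X_{S^c}$. This property can be stated without reference to sums. For instance, $\max_iX_i$ has it, with summary $\max_{i\in S}X_i$. We therefore measure the size of a regression by the length of summary needed for its least compressible group.

In this article we show that, for independent predictors and bounded regression functions, this size is polynomially equivalent to the number of additive indices needed with a periodic Lipschitz link. The approximation errors on the two sides agree up to a constant factor and a prescribed tolerance. Thus $2^p$ unrelated nonlinear summaries can be replaced by a single additive one, whose size does not depend on $p$.

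Several earlier results point in this direction. The theorems of Debreu [4] and Gorman [8] derive an additive representation from exact one-dimensional summaries, under order and continuity assumptions. In the theory of sketching, certain protocols are known to be replaceable by linear ones [12, 14, 17]. There the function is given as a function of a sum in a known group, whereas here the sum has to be found. Nonlinear reduction for one fixed grouping is studied in [19].

The results closest to our setting concern matrix rank. A $b$-bit summary makes the regression function, viewed as a matrix indexed by $(x_S,x_{S^c})$, close to rank $2^b$. Draisma, Kushilevitz and Weinreb [6] bound tensor rank by such matrix ranks, with an exponent growing in $p$. Harrow and Montanaro [10] treat approximate rank one with constants free of $p$. Bhangale, Khot, Liu and Minzer [1] show that a large averaged Schatten norm forces correlation with a product function times a function of low degree. However, the rank bound alone cannot give a number of indices subexponential in $b$; see Proposition 7. Our bound is polynomial in $b$.

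Section 2 states the equivalence. Section 3 constructs the indices in two stages. Section 4 gives a consequence for estimation and two counterexamples, and Section 5 discusses what remains open. All proofs are in Appendix A.

## 2. Equivalence of group summaries and additive indices

Let $F=F(X)$ take values in the unit ball of a separable real Hilbert space $\mathcal H$. We write $|\cdot|$ for Hilbert norms and $\|F\|^2=E|F(X)|^2$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. Throughout, $b$ and $d$ are positive integers and $0<\eta\le1/2$. The *loss* of a $\sigma$-field $\mathcal G$ is
$$\Delta(\mathcal G)=\|F-E(F\mid\mathcal G)\|^2 .$$

For mean regression, take $F=E(Y\mid X)$ with $|Y|\le1$. For the whole conditional distribution, take $F=E\{k_{\mathcal Y}(\cdot,Y)\mid X\}$, where $k_{\mathcal Y}$ is a characteristic kernel bounded by one. In the second case, a sub-$\sigma$-field $\mathcal G$ of $\sigma(X)$ has zero loss exactly when $Y\perp\!\!\!\perp X\mid\mathcal G$. Under Assumption 3 of [9], $\Delta$ is the excess value of the trace criterion used there.

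**Assumption 1.** *The predictors $X_1,\dots,X_p$ are independent.*

The predictors may take values in arbitrary measurable spaces. Define
$$\epsilon_b(F)=\max_{S\subseteq\{1,\dots,p\}}\ \inf_{T}\ \Delta\big(\sigma(T(X_S),X_{S^c})\big),$$
where $T$ ranges over measurable maps with at most $2^b$ values. Let $\mathcal M_d$ be the class of functions
$$g\Big(\sum_{i=1}^p\Phi_i(x_i)\Big), \tag{2}$$
where each $\Phi_i$ is a measurable map into $\mathbb R^d$. The link $g$ maps $\mathbb R^d$ into the unit ball of $\mathcal H$, is $2\pi$-periodic in each coordinate, and is $d$-Lipschitz. Put
$$\alpha_d(F)=\inf_{f\in\mathcal M_d}\|F-f\|^2 .$$

**Theorem 1.** *Under Assumption 1,*
$$\alpha_d(F)\le C\epsilon_b(F)+\eta\qquad\text{whenever } d\ge (b/\eta)^C. \tag{3}$$
*Conversely,*
$$\epsilon_b(F)\le 2\alpha_d(F)+\eta\qquad\text{whenever } b\ge Cd\log(d/\eta). \tag{4}$$

Periodicity accommodates regressions such as the product of $p$ random signs. It also makes the domain of the link compact, and this gives $d$ its meaning.

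The value of $\alpha_d$ is unchanged if the indices must have the form $B^T\phi(X)$ of (1). Indeed, a line $\mathbb Rv$ with rationally independent coordinates is dense in the torus, so $\Phi_i$ can be approximated modulo $2\pi$ by $\phi_iv$. The same argument shows that the rank of $B$ alone does not measure complexity when the transformations are unrestricted.

The next statement expresses the result in terms of dimension.

**Corollary 2.** *Suppose Assumption 1 holds. Suppose that for every $S$ there are measurable maps $R_S$ and $G_S$ such that $R_S(X_S)\in[0,1]^r$ and*
$$\|F-G_S(R_S(X_S),X_{S^c})\|^2\le\epsilon ,$$
*where $G_S$ is $\Lambda$-Lipschitz in its first argument for the maximum norm, and $r,\Lambda\ge1$. Then $\alpha_d(F)\le C\epsilon+\eta$ whenever $d\ge\{r\log_2(2\Lambda)/\eta\}^C$.*

No regularity of the reductions $R_S$ is required.

## 3. Construction scheme for the indices

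In this section Assumption 1 holds, each predictor takes finitely many values, all with positive probability, and all Hilbert spaces are finite dimensional. Appendix A.1 reduces Theorem 1 to this case.

Within a given set $V$ of predictors, $S\sim s$ means that $S$ contains each element independently with probability $s$. The *noise sensitivity* of a function $G(X_V)$ is
$$\mathrm{NS}_s(G)=E_{S\sim s}\|G-E(G\mid X_{V\setminus S})\|^2 .$$
Stage I finds periodic indices that account for the noise sensitivity of $F$. Stage II finds indices for what remains.

### 3.1. Stage I: Periodic indices

We say that a $\mathbb C^N$-valued function $\tilde F(X_V)$ *represents $F$ on $V$* if
$$\sum_{y=1}^N\tilde F_y(x)\overline{\tilde F_y(x')}=E\big\langle F(x,X_{V^c}),F(x',X_{V^c})\big\rangle\quad\text{for all }x,x'. \tag{5}$$
Then $\tilde F(x)$ and $F(x,\cdot)$ correspond under a real linear isometry. Hence replacing $X_V$ by a possibly randomized summary, while keeping $X_{V^c}$, causes the same loss for $F$ as for $\tilde F$.

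**Theorem 3.** *Suppose $|F|=1$ everywhere and $\epsilon_b(F)\le\epsilon$. There are $s\ge(\eta/b)^C$ and a partition of the predictors into two sets, each of which has the following property. Writing $V$ for the set, there are an additive $\Theta(X_V)\in\mathbb R^{d_1}$ with $0\le d_1<16b$, vectors $\lambda_y\in\{0,\pm1\}^{d_1}$, and a function $G(X_V)$ with $|G|=1$, such that*
$$\tilde F_y=e^{\mathrm i\lambda_y\cdot\Theta}\,G_y$$
*represents $F$ on $V$, and $\mathrm{NS}_s(G)\le C(\epsilon+\eta)$.*

The proof first uses an entropy decrement, in the spirit of the conditioning arguments of [2, 20]. The decrement comes from the duality between interference and distinguishability [7, 11]. The proof then uses the product test [10], an agreement argument of the kind used in direct product testing [1, 5], and a version of Chang's lemma [3].

### 3.2. Simultaneous summaries

Summarizing $m$ blocks one after another could cost $m\epsilon$. Stage II needs $m$ to grow with $b$, so this is too much. The factor $m$ can be removed by lengthening the summaries polynomially.

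**Theorem 4.** *Suppose $|G|\le1$ and $\epsilon_b(G)\le\epsilon$. For every partition of the predictors into blocks $B_1,\dots,B_m$, there are summaries $\Sigma_l(X_{B_l})$, each of at most $(bm/\eta)^C$ bits, such that*
$$\|G-E(G\mid\Sigma_1,\dots,\Sigma_m)\|^2\le4\epsilon+\eta .$$

### 3.3. Stage II: Indices for a noise stable function

**Theorem 5.** *Suppose $|G|\le1$, $\epsilon_b(G)\le\beta$ and $\mathrm{NS}_s(G)\le\beta$, where $0<s\le1$. There are $M\le\{b/(s\eta)\}^C$ and an additive vector $W$, of dimension at most $M$ and with $\|W\|\le M$, such that*
$$\|G-E(G\mid W+\sigma\xi)\|^2\le C(\beta+\eta)\qquad\text{for all }0<\sigma\le1/M .$$
*Here $\xi$ is an independent standard Gaussian vector.*

The tolerance to noise in Theorem 5 is what yields a Lipschitz link.

## 4. Estimation and counterexamples

A summary of a group is an arbitrary function of up to $p$ variables, so it cannot in general be estimated directly. Theorem 1 shows that there is no need to estimate it.

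**Corollary 6.** *Suppose Assumption 1 holds, each $X_i$ takes values in $\{1,\dots,q\}$, $Y\in[-1,1]$ and $F=E(Y\mid X)$. Given $b$ and $\eta$, there is an estimator $\hat F$, based on $n$ independent observations, such that*
$$E\|\hat F-F\|^2\le C\epsilon_b(F)+\eta$$
*whenever $n\ge(b/\eta)^Cpq\log(2p)+\exp\{(b/\eta)^C\}$.*

The term that is exponential in the summary length does not involve $p$. Some exponential term is unavoidable, since every function of $b$ binary predictors has $\epsilon_b=0$.

**Proposition 7.**

*(i) For every $k$, there is a sign-valued function of independent predictors that has matrix rank at most $k$ across every bipartition, and for which $\alpha_d\le1/8$ implies $d\log(2d)\ge ck$.*

*(ii) For every $d$, there is a sign-valued function of dependent binary predictors with $\epsilon_1=0$ and $\alpha_d\ge1/2$.*

## 5. Discussion

For independent predictors, the additive form of FSDR is, approximately, a consequence of the compressibility of all groups. Our conclusion concerns mean squared approximation. It does not assert that an exactly sufficient additive reduction exists, or that the indices are unique.

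Three questions remain. First, the exponent given by our proof is large, and we do not know whether $d$ can be nearly linear in $b$ for fixed $\eta$. Second, Proposition 7 rules out arbitrary dependence, but the theorem may extend to weakly dependent predictors. Third, the estimator in Corollary 6 is an exhaustive search, and we make no claim of computational efficiency.

## Appendix A: Proofs of the theorems and propositions

We use the following fact repeatedly. Suppose that several independent variables are each replaced by a summary. The corresponding conditional expectations are commuting orthogonal projections. Therefore
$$\text{the loss of making all replacements is at most the sum of the individual losses.} \tag{6}$$

### A.1. Proof of Theorem 1

For (4), take a function of the form (2). Round each coordinate of $\sum_{i\in S}\Phi_i(X_i)$, modulo $2\pi$, to precision $d^{-3/2}\sqrt{\eta/2}$. This uses at most $Cd\log(d/\eta)$ bits and changes the function by at most $\sqrt{\eta/2}$, which proves (4).

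We turn to (3). Put $\beta=\epsilon_b(F)+\eta$, and call a quantity *polynomial* if it is at most $(b/\eta)^C$. It suffices to prove $\alpha_d\le C\beta$ for some polynomial $d$, because $\eta$ can then be divided by a constant.

*Reduction.* The infimum over $T$ in the definition of $\epsilon_b$ is the mean squared error of quantizing $F(X_S,\cdot)$ by $2^b$ points. Hence $\sqrt{\epsilon_b}$ is $1$-Lipschitz in $F$. Approximate $F$ within $\sqrt\eta$ by a finite dimensional projection of its conditional expectation given finite partitions of the predictors. For the new function, the nearest point summaries depend only on the discretized predictors. We may thus work in the setting of Section 3.

Next, the map $z\mapsto(z/2,\sqrt{1-|z|^2/4})$ is $1$-Lipschitz from the unit ball into a unit sphere, and has a $2$-Lipschitz left inverse with values in the ball. We may therefore assume $|F|=1$.

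*One half of the predictors.* Let $V$ be either set in Theorem 3. Write $\tilde F=U(\Theta)G$, where $U(z)=\mathrm{diag}(e^{\mathrm i\lambda_y\cdot z})$. Then $U(z+z')=U(z)U(z')$ and $\|U(z)-U(z')\|_{\rm op}\le\sum_j|z_j-z_j'|$.

For $S\subseteq V$, append to the summary for $F$ the partial sum of $\Theta$ over $S$, rounded modulo $2\pi$ to precision $\sqrt\eta/(16b)$. This shows that $\epsilon_{b'}(G)\le C\beta$ for a polynomial $b'$.

Theorem 5 now gives an additive vector $W$ of polynomial dimension and norm. Let $\tilde Z_V$ be $(\Theta,W)+\sigma\xi$, with the $\Theta$ coordinates reduced modulo $2\pi$. If $1/\sigma$ is a sufficiently large polynomial, then $\tilde Z_V$ determines both $G$ and $U(\Theta)$ with mean squared error $C\beta$. By (5),
$$\|F-E(F\mid\tilde Z_V,X_{V^c})\|^2\le C\beta .$$

*The link.* Use independent noises for the two halves, and let $Z$ collect their noiseless indices. By (6), there is a function $g_0$ with $|g_0|\le1$, periodic in the $\Theta$ coordinates, such that $\|F-g_0(Z+\sigma\xi)\|^2\le C\beta$. The function $g_1(z)=Eg_0(z+\sigma\xi)$ is $1/\sigma$-Lipschitz, and Jensen's inequality gives $\|F-g_1(Z)\|^2\le C\beta$.

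Choose a polynomial $R\ge1$ such that all $W$ coordinates lie in $[-R,R]$ with probability at least $1-\eta$. In each of these coordinates, compose $g_1$ with the triangle wave of period $4R$ that is the identity on $[-R,R]$. This adds at most $4\eta$ to the error. After the period is rescaled to $2\pi$, the Lipschitz constant is at most $R/\sigma$. Adding dummy indices if necessary gives a member of $\mathcal M_d$ with $d$ polynomial. □

### A.2. Proof of Corollary 2

Round each coordinate of $R_S$ to precision $\sqrt\eta/\Lambda$. This gives $\epsilon_b\le2\epsilon+2\eta$ with $b\le Cr\log(2\Lambda/\eta)$. Apply (3), after dividing $\eta$ by a constant. □

### A.3. Proof of Theorem 3

Put $k=2^b$ and $H_V=L^2(X_V;\mathbb C)=\bigotimes_{i\in V}H_i$. Fix an optimal summary $T_S$ for every $S$. Let $\Pi_S$ be conditional expectation given $T_S$ on $H_S$, extended by the identity to the other factors. On $H_S$ it has rank at most $k$.

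For a unit vector $\psi\in H_V$, let $\rho_S(\psi)$ be the partial trace of $\psi\psi^*$ onto $H_S$. This is the matrix $\psi\psi^*$ obtained by viewing $\psi$ as a matrix with row space $H_S$. We call it a *marginal*. The marginals on $S$ and $V\setminus S$ have the same nonzero eigenvalues. Define
$$\pi_t(\psi)=E_{S\sim t}\operatorname{tr}\rho_S(\psi)^2 .$$
The same definition applies to any density matrix $\rho$, that is, any positive semidefinite matrix of trace one.

The swaps of the two copies of $H_i$ in $H_V\otimes H_V$ are commuting self-adjoint involutions. Under their joint spectral distribution for $\rho\otimes\rho$, let $A$ be the set of those with eigenvalue $-1$. Then $\operatorname{tr}\rho_S^2=E(-1)^{|A\cap S|}$, so $\pi_t=E(1-2t)^{|A|}$. Consequently, for $t\le1/2$,
$$\pi_t\text{ is nonincreasing in }t,\text{ does not decrease under partial traces, and is convex in }\rho. \tag{7}$$

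A *product vector* is $\phi=\bigotimes_i\phi_i$ with unit factors, and $\phi_S=\bigotimes_{i\in S}\phi_i$. Set
$$\ell_S(\psi,\phi)=1-\langle\phi_S,\rho_S(\psi)\phi_S\rangle,\qquad\kappa(u,v)=1-|\langle u,v\rangle|^2 .$$
The quantity $\ell_S$ is the squared distance from $\psi$ to $\phi_S\otimes H_{V\setminus S}$. Hence it is nondecreasing in $S$, and
$$\|\psi-\phi_S\otimes u\|^2\le2\ell_S(\psi,\phi)\quad\text{for some unit vector }u. \tag{8}$$
Since $\|uu^*-vv^*\|_{\rm op}^2=\kappa(u,v)$ for unit vectors, we also have
$$\ell_S(\psi,\phi')\le2\ell_S(\psi,\phi)+2\kappa(\phi_S,\phi_S'),\qquad\kappa(\phi_S,\phi'_S)\le\sum_{i\in S}\kappa(\phi_i,\phi_i'). \tag{9}$$

An *ensemble on $V$* is a random unit vector of $H_V$, taking finitely many values $\psi_y$ with probabilities $w_y$, such that $(\sqrt{w_y}\psi_y)_y$ represents $F$ on $V$. Ensembles exist by the spectral theorem. By (5), every ensemble satisfies
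$$E\|(1-\Pi_S)\psi\|^2\le\epsilon\qquad(S\subseteq V). \tag{10}$$
If $V'\subseteq V$ and a finitely valued random unit vector $\psi'$ satisfies $E(\psi'\psi'^*\mid\psi)=\rho_{V'}(\psi)$, then $\psi'$ is an ensemble on $V'$.

Three lemmas are needed. They are proved in Appendices A.3.1–A.3.3.

**Lemma 1.** *Let $t=1/(2J)$, where $J$ is a positive integer. There is a set $V$ such that both $V$ and $V^c$ carry ensembles with $E\{1-\pi_t(\psi)\}\le C(\epsilon+b/J)$.*

**Lemma 2.** *For every unit vector $\psi\in H_V$ and $0<t\le1/2$, there is a product vector $\phi$ with*
$$E_{S\sim\eta t^2}\,\ell_S(\psi,\phi)\le C\{1-\pi_t(\psi)+\eta\}.$$

A *phase* is a product vector $\chi$ whose factors have modulus one everywhere. Put $\nu(\chi)=\sum_i(1-|E\chi_i|^2)$. Call $\chi$ *predictable at rate $u$* if $E_{S\sim u}\|\Pi_S\chi_S\|^2\ge1/2$.

**Lemma 3.** *For $0<u\le1$, there are phases $\chi^1,\dots,\chi^{d_1}$, with $d_1<16b$, having the following property. Every phase $\chi$ that is predictable at rate $u$ satisfies $\nu(\chi\overline{\chi^\lambda})<64b/u$ for some $\lambda\in\{0,\pm1\}^{d_1}$, where $\chi^\lambda=\prod_j(\chi^j)^{\lambda_j}$.*

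We now prove the theorem. We may assume that $1/\eta$ is an integer. Put
$$\beta=\epsilon+\eta,\qquad J=b/\eta,\qquad t=1/(2J),\qquad u=\eta t^2 .$$
Let $V$ be either set in Lemma 1, and let $\tilde F=(\sqrt{w_y}\psi_y)_y$ come from its ensemble. By (5), $|\tilde F|=1$. Lemma 2 gives product vectors $\phi^y$ with
$$E\,\ell_S(\psi_y,\phi^y)\le C\beta , \tag{11}$$
where the expectation is over $y\sim w$ and $S\sim u$.

*Step 1: The product vectors can be replaced by phases.* Let $P$ be the law of $X_V$. Define a probability distribution by $\mu(y,x)=|\tilde F_y(x)|^2P(x)$. Its marginals are $w$ and $P$.

Normalizing $E(\tilde F\mid T_V)$ gives a function $K$ of $T_V$ with $|K|=1$ and $\|\tilde F-K\|^2\le4\epsilon$. Let $\mu'(y,x)=|K_y(x)|^2P(x)$, and let $w'$ be its first marginal. Write $\mathsf h(\mu,\mu')^2=\sum(\sqrt\mu-\sqrt{\mu'})^2$ for the squared Hellinger distance. Then $\mathsf h(\mu,\mu')^2\le4\epsilon$, and the same bound holds for all corresponding marginals.

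Under $\mu'$, the label $y$ depends on $X_V$ only through $T_V$, so $I(y;X_V)\le b$. Mutual information is superadditive over independent blocks. Partitioning $V$ at random into $1/u$ blocks therefore gives $E_{S\sim u}I(y;X_S)\le ub\le\eta$.

Squared Hellinger distance is at most relative entropy. The triangle inequality, through $\mu'$ and $w'\otimes P$, now yields
$$E_S\,\mathsf h(\mu_{y,X_S},\,w\otimes P_S)^2\le C\beta .$$
The left side equals $E\|a_{y,S}-1\|^2$, where $a_{y,S}=E(|\psi_y|^2\mid X_S)^{1/2}$. By (8), $\|a_{y,S}-|\phi^y_S|\|^2\le2\ell_S(\psi_y,\phi^y)$.

Let $\zeta_i^y=\phi_i^y/|\phi_i^y|$, with value one where $\phi_i^y=0$. Then
$$E\kappa(\phi^y_S,\zeta^y_S)\le E\|\phi_S^y-\zeta_S^y\|^2=E\big\||\phi^y_S|-1\big\|^2\le C\beta .$$
By (9) and (11),
$$E\,\ell_S(\psi_y,\zeta^y)\le C\beta. \tag{12}$$

*Step 2: The phases have few generators.* By (8), (10) and (12),
$$E\|(1-\Pi_S)\zeta^y_S\|^2\le C\beta .$$
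Thus $\zeta^y$ is predictable at rate $u$, except with probability $C\beta$. For predictable $\zeta^y$, choose $\lambda_y$ by Lemma 3. Otherwise put $\lambda_y=0$.

Let $s=\eta u/(64b)$. Since $\sum_i\kappa(\zeta_i^y,\chi_i^{\lambda_y})=\nu(\zeta^y\overline{\chi^{\lambda_y}})$ and $s\le u$, (9) and (12) give
$$E_yE_{S\sim s}\,\ell_S(\psi_y,\chi^{\lambda_y})\le C\beta .$$
The left side is exactly $\mathrm{NS}_s(G)$ for $G_y=\overline{\chi^{\lambda_y}}\tilde F_y$. Finally, each $\chi^j$ equals $e^{\mathrm i\Theta_j}$ for an additive function $\Theta_j$. □

#### A.3.1. Proof of Lemma 1

We use two standard facts [22].

- The relative entropy $D(A\|B)=\operatorname{tr}A(\log A-\log B)$ of positive definite matrices does not increase under the map $A\mapsto(\operatorname{tr}QA,\operatorname{tr}(1-Q)A)$, where $Q$ is an orthogonal projection.
- Density matrices satisfy the Fuchs–van de Graaf inequality $\frac12\|\rho-\rho'\|_1\ge1-\|\sqrt\rho\sqrt{\rho'}\|_1$.

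*A truncated entropy.* Put $\theta=1/k$ and
$$h(x)=-(x+\theta)\log(x+\theta)+\theta\log\theta,\qquad\mathcal E(\rho)=\operatorname{tr}h(\rho).$$
The functional $\mathcal E$ is concave. Since $h(0)=0$, it takes the same value on complementary marginals of a unit vector. Since $-1-\log2\le h'\le\log k-1$ on $[0,1]$, its values on density matrices lie in an interval of length at most $b+1$.

Let $\bar\rho=(\rho_++\rho_-)/2$, and let $Q$ be a projection of rank at most $2k$. Then
$$\mathcal E(\bar\rho)-\tfrac12\sum_\pm\mathcal E(\rho_\pm)=\tfrac12\sum_\pm D(\rho_\pm+\theta I\,\|\,\bar\rho+\theta I)\ge\tfrac1{24}\{\operatorname{tr}Q(\rho_+-\rho_-)\}^2. \tag{13}$$
The inequality follows from the first fact, the bound $\operatorname{tr}Q(\rho_\pm+\theta I)\le3$, and the scalar inequality $a\log(a/a')-a+a'\ge(a-a')^2/\{2\max(a,a')\}$.

*Two orthogonal vectors.* Let $v,w\in H_S\otimes H_R$ be orthonormal, each within distance $1/64$ of a matrix of rank at most $k$. Consider the three pairs
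$$\{v,w\},\qquad\{(v\pm w)/\sqrt2\},\qquad\{(v\pm\mathrm iw)/\sqrt2\}. \tag{14}$$
We claim that, for one of these pairs, the two marginals on $S$ or the two marginals on $R$ satisfy $|\operatorname{tr}Q(\rho_+-\rho_-)|\ge1/8$ for some projection $Q$ of rank at most $2k$.

Choose unit matrices $v_0,w_0$ of rank at most $k$, within $1/32$ of $v,w$. Put
$$f=\|v_0w_0^*\|_1=\big\|(v_0^*v_0)^{1/2}(w_0^*w_0)^{1/2}\big\|_1 .$$
At least one of the Hermitian matrices
$$v_0^*v_0-w_0^*w_0,\qquad v_0w_0^*+w_0v_0^*,\qquad \mathrm i(w_0v_0^*-v_0w_0^*)$$
has trace norm at least $1/2$. If $f\le1/2$, the first does, by the Fuchs–van de Graaf inequality. Otherwise one of the other two does, by the triangle inequality.

That matrix has rank at most $2k$, and its positive or negative part has trace at least $1/4$. Replacing $v_0,w_0$ by $v,w$ changes it by at most $1/8$ in trace norm. After this replacement the three matrices are, up to transposition, differences of marginals for the pairs (14). The claim follows.

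*Removing one block.* Let $\psi$ be a unit vector on a disjoint union $B\cup V'$. Write $\rho_{V'}(\psi)=\sum_a\mu_av_av_a^*$ for the spectral decomposition. Draw $a,a'$ independently from $(\mu_a)$. If $a=a'$, put $\psi'=v_a$. Otherwise let $\psi'$ be uniform on the six vectors (14) formed from $v_a,v_{a'}$. Each pair has mean density matrix $(v_av_a^*+v_{a'}v_{a'}^*)/2$, so $E\psi'\psi'^*=\rho_{V'}(\psi)$. Also
$$\Pr(a\ne a')=1-\operatorname{tr}\rho_B(\psi)^2 .$$

Fix any bipartition $V'=S\cup R$. By Markov's inequality, $v_a$ is farther than $1/64$ from rank $k$ with probability at most $64^2\|(1-\Pi_S)\psi\|^2$. Concavity, (13) and the claim give
$$\frac{\mathcal E(\rho_S(\psi))+\mathcal E(\rho_R(\psi))}2-E\,\mathcal E(\rho_S(\psi'))\ge c\{1-\operatorname{tr}\rho_B(\psi)^2\}-C\|(1-\Pi_S)\psi\|^2. \tag{15}$$
The rule producing $\psi'$ does not depend on the bipartition.

*Iteration.* Assign the predictors independently and uniformly to blocks $B_1,\dots,B_{2J}$. Start from a fixed ensemble $\psi^0$ on all predictors, and obtain $\psi^j$ from $\psi^{j-1}$ by removing $B_j$. Given the partition, each $\psi^j$ is an ensemble.

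Let $\Psi_j=E\,\mathcal E(\rho_S(\psi^j))$, where $S$ includes each remaining block with probability $1/2$ and the expectation is over all randomness. In (15) we have $\mathcal E(\rho_R(\psi))=\mathcal E(\rho_{S\cup B}(\psi))$. Averaging (15) and using (10) therefore gives
$$\Psi_{j-1}-\Psi_j\ge c\,E\{1-\operatorname{tr}\rho_{B_j}(\psi^{j-1})^2\}-C\epsilon .$$
The left sides sum to at most $b+1$. Hence, for some $j\le J$, the expectation on the right is at most $C(\epsilon+b/J)$.

Given $B_1,\dots,B_{j-1}$ and $\psi^{j-1}$, the block $B_j$ is a random subset of the remaining predictors with rate $1/(2J-j+1)\in[t,1/2]$. By (7),
$$E\{1-\pi_t(\psi^J)\}\le E\{1-\pi_t(\psi^{j-1})\}\le C(\epsilon+b/J).$$

Let $\gamma(V)$ be the infimum of $E(1-\pi_t)$ over ensembles on $V$. The set $V=B_{J+1}\cup\dots\cup B_{2J}$ is uniformly distributed, and so is its complement. Thus $E\{\gamma(V)+\gamma(V^c)\}\le C(\epsilon+b/J)$, which proves the lemma. □

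#### A.3.2. Proof of Lemma 2

We use the following theorem of Harrow and Montanaro [10, Theorem 1]. If $v$ is a unit vector in a finite tensor product, then
$$\pi_{1/2}(v)\le1-\tfrac{11}{512}\min_\phi\kappa(v,\phi), \tag{16}$$
where the minimum is over product vectors. Here $\pi_{1/2}(v)$ is the acceptance probability of their product test.

Put $\gamma=1-\pi_t(\psi)$. For each $S$, let $\phi^S$ be a product vector on $S$ minimizing $\ell_S(\psi,\cdot)$, and let $f_S$ be the minimum.

Let $1-a$ be the largest eigenvalue of $\rho_S(\psi)$, with eigenvector $v$. Then $a\le1-\operatorname{tr}\rho_S(\psi)^2$ and $\|\rho_S(\psi)-vv^*\|_1=2a$. Applying (16) to $v$ gives
$$f_S\le C\{a+1-\pi_{1/2}(\rho_S(\psi))\}.$$
Averaging over $S\sim t$ and using $\pi_{t/2}\ge\pi_t$, we obtain $Ef_S\le C\gamma$.

Call $S$ *good* if $f_S\le0.1$. A set $S\sim t$ fails to be good with probability at most $C\gamma$. We may assume that this probability is at most $1/2$, since otherwise the lemma is trivial.

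Let $S,S'$ be good, and put $I=S\cap S'$. The rank one projections onto $\phi^S_I$ and $\phi^{S'}_I$ each have trace at least $0.9$ against $\rho_I(\psi)$. Their sum has operator norm $1+|\langle\phi_I^S,\phi_I^{S'}\rangle|$, so this inner product has modulus at least $0.8$. It follows that
$$\sum_{i\in S\cap S'}\kappa(\phi_i^S,\phi_i^{S'})\le-\log0.64<1. \tag{17}$$

Let $q=\Pr(S\text{ good})\ge1/2$ and $q_i=\Pr(S\text{ good},\,i\in S)$. Bessel's inequality gives $\sum_i(q_i-tq)^2\le t$. Thus at most $16/t$ indices have $q_i<t/4$. For these, choose $\phi_i$ arbitrarily.

For every other $i$, draw $S'\sim t$ conditionally on being good and containing $i$, and put $\phi_i=\phi_i^{S'}$. By (17), some realization of these choices satisfies
$$E_{S\sim t}\Big[1\{S\text{ good}\}\sum_{i\in S}\kappa(\phi_i^S,\phi_i)\Big]\le\frac4t+\frac{16}t\cdot\frac t4\le\frac6t .$$
Now retain each element of $S$ with probability $\eta t$, obtaining $S''\sim\eta t^2$. By (9),
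$$E\,\ell_{S''}(\psi,\phi)\le(1-q)+2Ef_S+12\eta\le C(\gamma+\eta).\qquad\square$$

#### A.3.3. Proof of Lemma 3

Call a family $\chi^1,\dots,\chi^n$ of predictable phases *dissociated* if $\nu(\chi^\lambda)\ge64b/u$ for all nonzero $\lambda\in\{0,\pm1\}^n$. A maximal dissociated family has the property in the lemma. It is therefore enough to rule out a dissociated family with $n=16b$.

For such a family and $\lambda\ne0$,
$$E_{S\sim u}|E\chi_S^\lambda|\le\prod_i\big\{1-u(1-|E\chi_i^\lambda|^2)\big\}^{1/2}\le e^{-32b}.$$
Fix $S$, and write $m_j(\tau)=E(\chi^j_S\mid T_S=\tau)$. Consider the positive function
$$R(\tau,x)=\prod_{j=1}^n\Big\{1+\tfrac12\operatorname{Re}\big(\overline{m_j(\tau)}\chi_S^j(x)\big)\Big\}.$$
Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$E\log R(T_S,X_S)\ge\tfrac14\sum_j\|\Pi_S\chi_S^j\|^2 .$$
On the other hand, Jensen's inequality and expansion of the product give
$$E\log R(T_S,X_S)\le\log\sum_\tau ER(\tau,X_S)\le\log k+\log\Big(1+\sum_{\lambda\ne0}|E\chi_S^\lambda|\Big).$$
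Averaging over $S\sim u$, we obtain
$$2b=n/8\le b\log2+\log(1+3^{16b}e^{-32b})\le(b+1)\log2,$$
which is false. □

### A.4. Proof of Theorem 4

Put $\tau=\eta/(4m)$ and $N=\lceil b/\tau^2\rceil$. Let $\Pi_l$ denote conditional expectation given $\Sigma_l$ and all predictors outside $B_l$.

Start with $\Sigma_l$ constant. As long as appending an $Nb$-bit function of $X_{B_l}$ increases $\|\Pi_lG\|^2$ by more than $\tau$, append one. This stops within $1/\tau$ steps, so the lengths are as claimed. The operators
$$R_l=\Pi_1\cdots\Pi_{l-1}(1-\Pi_l)$$
are mutually orthogonal projections with sum $1-\Pi_1\cdots\Pi_m$.

For each group $S$, let $T_S$ be an optimal $b$-bit summary for $G$. Put $G^S=E(G\mid T_S,X_{S^c})$ and $r_S=G-G^S$. Fix $l$, and let $S,S'$ be unions of blocks with $S\cap S'=B_l$. We will prove
$$\|R_lG\|^2\le\|R_lr_S\|^2+\|R_lr_{S'}\|^2+4\tau. \tag{18}$$

*Making the two summaries nearly independent.* Write $Z=X_{B_l}$, $T_S=T(A,Z)$ and $T_{S'}=T'(A',Z)$, where $A=X_{S\setminus B_l}$ and $A'=X_{S'\setminus B_l}$. For fixed $a_1,\dots,a_N,a'$, the chain rule gives
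$$\sum_{j=1}^NI\big(T(a_j,Z);T'(a',Z)\mid\Sigma_l,T(a_1,Z),\dots,T(a_{j-1},Z)\big)\le b .$$
Average over independent draws of the $a_j$ from the law of $A$, and of $a'$ from the law of $A'$. We find $j$ and fixed $a_1,\dots,a_{j-1}$ such that the summary $\Sigma'=(\Sigma_l,T(a_1,Z),\dots,T(a_{j-1},Z))$ satisfies
$$E_{a,a'}\,I\big(T(a,Z);T'(a',Z)\mid\Sigma'\big)\le\tau^2. \tag{19}$$

Define $\Pi'$ and $R'$ like $\Pi_l$ and $R_l$, with $\Sigma'$ in place of $\Sigma_l$. Then $R'\le R_l$. The stopping rule gives
$$\|R_lG\|^2-\|R'G\|^2\le\|(\Pi'-\Pi_l)G\|^2\le\tau. \tag{20}$$

*Near orthogonality.* Obtain $X^*$ from $X$ by independently resampling each of the first $l-1$ blocks given its summary. Then
$$\langle R'G^S,R'G^{S'}\rangle=E\big\langle\{(1-\Pi')G^S\}(X),\{(1-\Pi')G^{S'}\}(X^*)\big\rangle .$$
The variables $X_{S\setminus B_l}$ and $X^*_{S'\setminus B_l}$ involve disjoint blocks. They are therefore independent, and have the laws of $A$ and $A'$.

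Condition on $\Sigma'$ and on all coordinates of $X$ and $X^*$ outside $B_l$. The conditional expectation of the inner product is a covariance between a function of $T(a,Z)$ and a function of $T'(a',Z)$. Both functions take values in the unit ball. Pinsker's inequality and (19) give
$$|\langle R'G^S,R'G^{S'}\rangle|\le\sqrt2\,\tau .$$
In any real Hilbert space,
$$\|z\|^2+\|z-v-w\|^2=\|z-v\|^2+\|z-w\|^2+2\langle v,w\rangle .$$
Take $z=R'G$, $v=R'G^S$ and $w=R'G^{S'}$. Together with (20) and $R'\le R_l$, this proves (18).

*Summation.* Let $S$ include each block independently with probability $1/2$. Apply (18) conditionally on block $l$ being included, with $S'=S^c\cup B_l$. The sets $S$ and $S'$ have the same conditional law, and the conditioning event has probability $1/2$. Hence
$$\|R_lG\|^2\le4E_S\|R_lr_S\|^2+4\tau ,$$
where the law of $S$ no longer depends on $l$. Summing over $l$ and using orthogonality bounds the total loss by $4E_S\|r_S\|^2+4m\tau\le4\epsilon+\eta$. □

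### A.5. Proof of Theorem 5

We need one lemma, proved in Appendix A.5.1. Constants count as additive functions.

**Lemma 4.** *Let $K$ be a Hilbert-valued function of independent variables that takes at most $2^b$ values, with $\|K\|\le2$. Let $A$ be its orthogonal projection onto the additive functions. For $0<\delta<1$, there is an additive $W\in\mathbb R^n$, with $n\le Cb/\delta^2$ and $\|W\|\le4$, such that*
$$\|A-E(A\mid W+\sigma\xi)\|^2\le C\delta\qquad\text{whenever }0<\sigma^2\le\delta/n .$$

Let $G=\sum_IG_I$ be the Hoeffding decomposition. Then
$$\mathrm{NS}_s(G)=\sum_I\{1-(1-s)^{|I|}\}\|G_I\|^2 ,$$
so the terms with $|I|>1/s$ have total squared norm at most $2\beta$.

Partition the predictors at random into $m=\lceil1/(s^2\eta)\rceil$ blocks. A set with $|I|\le1/s$ meets some block twice with probability at most $\eta$. Let $P_l$ be the projection onto functions that are additive in the predictors of $B_l$ when the others are fixed, and put $P=P_1\cdots P_m$. Some partition then satisfies
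$$\|G-PG\|^2\le2\beta+\eta .$$
Fix this partition, and apply Theorem 4. With $\Pi_l$ as in Appendix A.4 and $\Pi=\Pi_1\cdots\Pi_m$, we have $\|G-\Pi G\|^2\le4\beta+\eta$.

The operators $L_l=P_l\Pi_lP_l$ are positive contractions on different tensor factors, and their product is $P\Pi P$. Let $Q_l$ be the spectral projection of $L_l$ for $[1/2,1]$. In a joint eigenbasis one checks that
$$1-Q_1\cdots Q_m\le2(1-P\Pi P).$$
Consequently $G^*=Q_1\cdots Q_mG$ satisfies
$$\|G-G^*\|^2\le2\|G-PG\|^2+2\|(1-\Pi)PG\|^2\le C(\beta+\eta). \tag{21}$$

The range of $Q_l$ lies in that of $P_l$, and on it $L_l$ has an inverse of norm at most two. Put $K_l=\Pi_lL_l^{-1}G^*$. Then
$$P_lK_l=G^*,\qquad\|K_l\|\le2 .$$
Regard $K_l$ as a function of $X_{B_l}$ with values in the $L^2$ space of the other blocks. It depends on $X_{B_l}$ only through $\Sigma_l$, and its additive projection is $G^*$.

Apply Lemma 4 to $K_l$ with $\delta=\eta/m$. We obtain an additive $W_l(X_{B_l})$ such that replacing $X_{B_l}$ by $W_l+\sigma\xi_l$ causes loss at most $C\eta/m$ for $G^*$. By (6), making all $m$ replacements causes loss at most $C\eta$.

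Together with (21), this proves the error bound for $W=(W_1,\dots,W_m)$. The dimension of $W$, its norm and the reciprocal of the admissible noise level are polynomial in $bm/\eta$, as required. □

#### A.5.1. Proof of Lemma 4

We combine Maurey's sampling argument with a random projection [13]. Let $x^\omega$ be obtained from $x$ by keeping each coordinate with probability $u=\sqrt\delta$ and resampling the others. Put $\mathcal NK(x)=E_\omega K(x^\omega)$. The operator $\mathcal N$ multiplies Hoeffding terms of order $j$ by $u^j$. Therefore
$$\|A-EK-u^{-1}(\mathcal NK-EK)\|\le u\|K\| .$$

Replace $\mathcal NK$ by an average over $N=\lceil\delta^{-2}\rceil$ independent draws of $\omega$. For some choice of the draws, the squared error is at most $\|K\|^2/N$. We obtain a function $K'$ with at most $2^{Nb}$ values and $\|A-K'\|^2\le16\delta$.

Let $\Gamma$ be a matrix with $n=CNb$ rows and independent $N(0,1/n)$ entries. For each nonzero $v$, we have $E|\Gamma v|^2=|v|^2$ and $\Pr(|\Gamma v|<|v|/2)\le e^{-cn}$. By a union bound and Markov's inequality, some $\Gamma$ has all of the following properties:

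- $|\Gamma(v-v')|\ge|v-v'|/2$ for all values $v,v'$ of $K'$;
- $\|\Gamma(A-K')\|^2\le64\delta$;
- $\|\Gamma A\|\le4$.

The vector $W=\Gamma A$ is additive. Given $W+\sigma\xi$, let $\hat K$ be a value of $K'$ whose image under $\Gamma$ is nearest to it. Then
$$|\hat K-K'|\le2|\Gamma(\hat K-K')|\le4|\Gamma(A-K')+\sigma\xi| .$$
Hence $\|A-\hat K\|^2\le C(\delta+n\sigma^2)\le C\delta$. □

### A.6. Proof of Corollary 6

Take the value of $d$ given by (3). Round every coordinate of every $\Phi_i(x_i)$, modulo $2\pi$, to precision $\eta/(pd^2)$. Replace $g$ by a step function on cubes of side at most $\eta/d^2$, with values in an $\eta$-grid of $[-1,1]$. This gives a finite class $\mathcal F$ that approximates each member of $\mathcal M_d$ uniformly within $3\eta$, and
$$\log|\mathcal F|\le dpq\log(Cpd^2/\eta)+(Cd/\eta)^{3d}. \tag{22}$$
Let $\hat F$ minimize the empirical squared error over $\mathcal F$. Hoeffding's inequality and a union bound give
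$$E\|\hat F-F\|^2\le\alpha_d(F)+C\eta+C\sqrt{\log(2|\mathcal F|)/n}.$$
Use (3), and divide $\eta$ by a constant. □

### A.7. Proof of Proposition 7

(i) Let $X_0$ be uniform on $\{1,\dots,k\}$ and let $X_1,\dots,X_k$ be uniform signs, all independent. Put
$$F=\sum_{a=1}^k1\{X_0=a\}X_a .$$
Each summand has rank one across every bipartition. For a $b$-bit summary $T$ of $(X_1,\dots,X_k)$, Pinsker's inequality gives
$$\sum_a\|E(X_a\mid T)\|^2\le2\sum_aI(X_a;T)\le2b .$$
Thus $\epsilon_b\ge1-2b/k$. The assertion follows from (4) with $\eta=1/4$.

(ii) Let $p=5l$, and choose a linear map $\mathbb F_2^l\to\mathbb F_2^p$ uniformly at random. Two nonzero vectors, possibly equal, have images with disjoint supports with probability at most $(3/4)^p$. Since $4^l(3/4)^{5l}<1$, there is a code with $2^l$ words in which the supports of any two nonzero words intersect. Let $X$ be uniform on this code.

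For every $S$, at least one of $X_S$ and $X_{S^c}$ determines $X$. Otherwise one nonzero word would vanish on $S$ and another on $S^c$. Hence every sign-valued $F$ has $\epsilon_1(F)=0$.

Now take the class in (22) with $q=2$ and $\eta=1/30$. For fixed $d$, it has $\log|\mathcal F|=O(l\log l)$. For large $l$, Hoeffding's inequality shows that some sign-valued $F$ on the $2^l$ words satisfies $E(Ff)\le0.1$ for all $f\in\mathcal F$. Then $E(Ff)\le0.2$ for all $f\in\mathcal M_d$, and $\alpha_d(F)\ge0.6$. □
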